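# Sparsity thresholds for confidence intervals in sketched regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched regression fits a linear model to $k$ random combinations of $n$ observations. Ahfock, Astle and Richardson showed that the usual $t$ interval is exact under a Gaussian sketch, and asymptotically valid under the sparse Clarkson–Woodruff sketch when $k$ is fixed and the leverage scores vanish. We determine how far the leverage condition can be relaxed by any data oblivious sketch with $s$ nonzero entries per column, as $k\to\infty$ and $n/k\to\infty$. Nominal coverage at every level, uniformly over datasets with at most $k^{1-\eta}$ covariates for fixed $\eta>0$, is attainable if and only if $\liminf s/\sqrt k\ge\sqrt{2/\pi}$. A sketch built from affine planes reaches this constant. Two further results concern $o(\sqrt k)$ covariates. Under a leverage bound $\ell\to0$, nominal coverage is attainable if and only if $s/(\ell\sqrt k)\to\infty$. With no leverage bound, conservative coverage at every level is attainable if and only if $s\to\infty$.

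## 1 Introduction

A sketching algorithm trades accuracy for speed, and its user needs to know how much accuracy has been lost. Let $y$ be a response vector of length $n$ and $X$ an $n\times p$ matrix of covariates. The target is the least squares solution $\beta_F=(X^TX)^{-1}X^Ty$. A random $k\times n$ matrix $S$ produces the sketched data $\tilde y=Sy$ and $\tilde X=SX$. Regression on these gives an estimate $\beta_S$ and a residual sum of squares $RSS_S$.

Ahfock, Astle and Richardson (2017) proposed reporting the ordinary $t$ interval from the sketched regression. For a contrast $\lambda^T\beta_F$ it is

$$\lambda^T\beta_S\pm t_{\rm crit}\left\{\lambda^T(\tilde X^T\tilde X)^{-1}\lambda\;RSS_S/(k-p)\right\}^{1/2},\tag{1}$$

where $t_{\rm crit}$ is the $1-\alpha/2$ quantile of the $t_{k-p}$ distribution. Their theory covers two extremes of sparsity. The Gaussian sketch has $k$ nonzero entries per column and makes (1) exact on every dataset. The sketch of Clarkson and Woodruff (2013) has one, and its justification requires the largest leverage score of $[y,X]$ to tend to zero.

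The leverage condition involves the residuals as well as the covariates, and it is doubtful for data such as rare genetic variants with outlying responses. We ask how many nonzero entries are needed to dispense with it.

The answer is $\sqrt{2k/\pi}$. The lower bound allows any distribution for $S$, including dependent columns and unequal weights. The matching construction differs from the standard sparse sketch, which fails at every constant multiple of $\sqrt k$. We also find the threshold under a vanishing leverage bound, and show that far fewer entries suffice if the interval may be conservative. Table 1 summarises the results.

| Coverage required | Leverage scores | Covariates | Necessary and sufficient sparsity |
|---|---|---|---|
| Nominal | Unrestricted | At most $k^{1-\eta}$ | $\liminf s/\sqrt k\ge\sqrt{2/\pi}$ |
| Nominal | At most $\ell\to0$ | At most $o(\sqrt k)$ | $s/(\ell\sqrt k)\to\infty$ |
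| At least nominal | Unrestricted | At most $o(\sqrt k)$ | $s\to\infty$ |

**Table 1.** Nonzero entries per column needed for uniform asymptotic coverage at every level, as $k\to\infty$ and $n/k\to\infty$.

## 2 Background and related work

### 2.1 Preliminaries

The source dataset $A=[y,X]$ is fixed and has full column rank $d=p+1$. Its leverage scores are the diagonal entries of the projection onto its column space. Let $\mathcal D(\bar p,\ell)$ be the class of datasets with between $1$ and $\bar p$ covariates and all leverage scores at most $\ell$. Taking $\ell=1$ places no restriction on leverage.

A sketch is *data oblivious* if its distribution does not depend on the dataset or contrast. All sketches below are data oblivious. A sketch is *$s$-sparse* if each column has at most $s$ nonzero entries.

**Assumption 1.** Limits are taken as $k\to\infty$ with $n/k\to\infty$. The quantities $s\ge1$, $\bar p\ge1$ and $\ell>0$ may depend on $k$.

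The interval (1) *misses* if it excludes $\lambda^T\beta_F$, or if $SA$ is rank deficient. Let $\omega(\alpha)$ be the supremum of the miss probability over the class and over $\lambda\ne0$.

**Definition 1.** A sequence of sketches is *calibrated* on a class if, for every $\alpha\in(0,1)$, the miss probability tends to $\alpha$ uniformly over datasets and contrasts. It is *conservative* if $\limsup\omega(\alpha)\le\alpha$ for every $\alpha\in(0,1)$.

Throughout, $Z$ is a standard normal variable and $z$ is defined by $P(|Z|>z)=\alpha$.

### 2.2 Central limit theorems

The central limit theorem of Ahfock et al. (2017) keeps $k$ and $d$ fixed. The closest later work is by Wang, Zhang and Dobriban (2024). They let $k$ grow and derive inference from the normality of quadratic forms. Their results cover sparse sign sketches with $s=o(\sqrt k)$, under delocalisation conditions on the data. Theorem 2 shows that some such condition is unavoidable for (1) throughout that range of $s$, whichever sketch is used.

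Other methods avoid leverage conditions by leaving the class of sparse oblivious matrices. Kapralov, Potluru and Woodruff (2016) follow a Clarkson–Woodruff sketch having order $kd^2/\delta^2$ rows by a Gaussian sketch. The product is dense, and its output is within total variation $\delta$ of Gaussian. Dereziński (2023) uses leverage information or preconditioning to approximate a sub-Gaussian design.

### 2.3 Worst case bounds

Nelson and Nguyễn (2013b, 2014) give lower bounds on the sparsity needed to preserve norms and subspaces. Sridhar, Pilanci and Özgür (2020) and Epperly and Webber (2026) give lower bounds on the error of sketched point estimates. These results concern the size of the error, whereas coverage depends on its distribution. We know of no earlier lower bound on the sparsity needed for coverage that applies to all oblivious sketches.

## 3 Sparse sketches

### 3.1 Stacked sketches

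Divide the $k$ rows into $s$ layers of sizes $b_1,\ldots,b_s$. To generate a column $c$, choose one uniformly distributed row in each layer $h$, and place $\pm\sqrt{b_h/k}$ there with an independent fair sign. The choices of row may be dependent across layers. Columns are independent and identically distributed.

The column $c$ is symmetrically distributed, with $\|c\|=1$ and $E(cc^T)=I_k/k$. For two independent columns put

$$\xi=\xi(c,c')=\sqrt k\,c^Tc'.$$

Layer $h$ contributes $\pm b_h/\sqrt k$ to $\xi$ when the columns collide in that layer, which has probability $1/b_h$. Therefore

$$E(\xi^2)=1,\qquad E|\xi|\le s/\sqrt k.\tag{2}$$

This explains the constant in Table 1. On a dataset dominated by two observations the $t$ statistic is close to $\xi$, and normality requires $E|\xi|\approx\sqrt{2/\pi}$. For (2) to be nearly an equality, two columns should rarely collide more than once.

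Our constructions use $k'\le k$ rows with $k'/k\to1$, and leave the others zero. This multiplies the $t$ statistic by $\{(k-p)/(k'-p)\}^{1/2}\to1$, so we identify $k'$ with $k$ when analysing them.

### 3.2 Equal layers

The standard choice has independent layers of equal size (Kane and Nelson, 2014). The case $s=1$ is the Clarkson–Woodruff sketch. Take one covariate, and let $X$ and $y$ be the indicators of two disjoint sets of $m$ observations.

Suppose that $s=o(\sqrt k)$ and $m^2s^2/k\to\theta>0$. By Lemmas 2 and 3 of the supplementary material, the $t$ statistic converges to $\theta^{-1/2}$ times the sum of a Poisson($\theta$) number of fair signs. For $\theta=1/4$, a nominal 95% interval has limiting coverage of about 79%. For $\theta=1/30$, an interval with $\alpha=5\times10^{-8}$ misses with limiting probability about $0.03$. The leverage scores tend to zero in both examples. This is consistent with Ahfock et al. (2017), because here $k$ grows.

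If instead $s/\sqrt k\to a\in(0,\infty)$, take $m=1$. The two relevant columns have disjoint supports with limiting probability $e^{-a^2}$, and the $t$ statistic is then zero. Equal layers are therefore never calibrated on all datasets when $s=O(\sqrt k)$.

### 3.3 The plane sketch

We arrange for almost every pair of columns to collide exactly once, and choose the layer sizes so that this one collision is approximately normal. Codes and block designs have been used before to control collisions (Kane and Nelson, 2014; Fickus, Mixon and Tremain, 2012). The additional ingredient here is the choice of unequal layers.

Let $q$ be the largest prime not exceeding $k^{1/5}$, and put $R=\sqrt k/(q+1)$. For $j=1,\ldots,q$, let $z_j$ be the $j/(q+1)$ quantile of $|Z|$. Let $q_j$ be the largest prime not exceeding $Rz_j-1$, which exists for large $k$. There is one layer for each pair $(j,t)$ with $t\in\mathbb F_{q_j}\cup\{\infty\}$. Its rows are indexed by $\mathbb F_q\times\mathbb F_{q_j}$, so $k'=q\sum_jq_j(q_j+1)$.

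**Algorithm 1.** One column of the plane sketch. All draws are independent.

1. Draw $(A_0,B_0)$ uniformly from $\mathbb F_q^2$, and each $(A_j,B_j)$ uniformly from $\mathbb F_{q_j}^2$.
2. In layer $(j,t)$ select row $(A_0+jB_0,\;A_j+tB_j)$, where $A_j+\infty B_j$ means $B_j$.
3. Place $\pm\sqrt{qq_j/k'}$ in each selected row, with fair signs. Call the resulting unit vector $c$.
4. Draw $\rho>0$ with $\rho^2\sim\chi^2_{k'}/k'$, and output $\rho c$.

The last step gives the column length the distribution it has under a Gaussian sketch.

### 3.4 The multiscale sketch

The undercoverage in Section 3.2 arises because all collisions have the same size. The dataset can be chosen so that one collision just exceeds the critical value. A remedy is to spread the variance over many collision sizes.

The multiscale sketch with $L$ scales has independent layers. Scale $j=1,\ldots,L$ consists of $2^{j-1}$ layers, each with $2^{L-j}\lfloor k/(L2^{L-1})\rfloor$ rows. Every scale has the same total number of rows, and the sparsity is $2^L-1$.

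## 4 Asymptotics

Assumption 1 is in force throughout. Proofs are given in the supplementary material.

### 4.1 Unrestricted leverage

The plane sketch obeys a central limit theorem with no regularity condition on the data.

**Theorem 1.** *For large $k$, the plane sketch has at most $\sqrt{2k/\pi}$ nonzero entries per column. For every sequence of symmetric $n\times n$ matrices $M$ with $\|M\|_F^2=2$,*

$$\tfrac12\sqrt k\;\mathrm{tr}\{M(S^TS-I_n)\}\to N(0,1)\quad\text{in distribution.}$$

By the Cramér–Wold device, for fixed $d$ the standardised sketched Gram matrix has the same limit as under the Gaussian sketch, along any sequence of datasets. The next theorem allows many covariates and shows that the sparsity is optimal.

**Theorem 2.** *Fix $\eta\in(0,1)$ and let $\bar p\le k^{1-\eta}$. There is a sequence of $s$-sparse sketches calibrated on $\mathcal D(\bar p,1)$ if and only if*

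$$\liminf s/\sqrt k\ge\sqrt{2/\pi}.$$

Applying the plane sketch takes $O(nd\sqrt k)$ operations, against $O(ndk)$ for the Gaussian sketch. When $d$ is much larger than $\sqrt k$, this is also below the $O(nd^2)$ cost of forming the full Gram matrix directly.

The lower bound needs more than (2), since a general sketch need not have isotropic columns of equal length. The proof shows that calibration on other datasets forces both properties to hold approximately.

### 4.2 Vanishing leverage

**Theorem 3.** *Let $\ell\to0$ and $\bar p=o(\sqrt k)$. There is a sequence of $s$-sparse sketches calibrated on $\mathcal D(\bar p,\ell)$ if and only if $s/(\ell\sqrt k)\to\infty$. When this holds, a sketch with at most $s$ equal independent layers suffices.*

In this regime the Clarkson–Woodruff sketch is calibrated exactly when $\ell=o(k^{-1/2})$. No sketch of bounded sparsity can weaken that condition.

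### 4.3 Conservative intervals

**Theorem 4.** *Let $\bar p=o(\sqrt k)$ and consider the class $\mathcal D(\bar p,1)$. There are absolute constants $c_*,C_*>0$ with the following properties.*

*(i) For fixed $s$ and fixed $z\ge1$, every sequence of $s$-sparse sketches satisfies*

$$\liminf\omega(\alpha)\ge\frac{c_*}{z^2\log(2sz)}.$$

*(ii) For fixed $s$ and fixed $z>0$, the multiscale sketch with $L=\lfloor\log_2(s+1)\rfloor$ satisfies*

$$\limsup\omega(\alpha)\le\alpha+\frac{C_*}{z^2\log(2s)}.$$

*(iii) If $s$ may depend on $k$, a conservative sequence of $s$-sparse sketches exists if and only if $s\to\infty$.*

Parts (i) and (ii) agree up to a constant factor when $1\le z\le s$ and $\alpha\le1/\{z^2\log(2s)\}$. At bounded sparsity, the worst case miss probability decays only polynomially in the critical value. This matters most at the small levels used in multiple testing.

## 5 Discussion

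The leverage condition of Ahfock et al. (2017) reflects a limit shared by all very sparse oblivious sketches. Removing it while keeping nominal coverage takes $\sqrt{2k/\pi}$ nonzero entries per column. For $o(\sqrt k)$ covariates, any diverging number can give conservative coverage, although equal layers with $s=o(\sqrt k)$ do not.

The results are asymptotic, and the constructions have not been tuned or tested at practical sketch sizes. The lower bounds concern the interval (1) and the sparsity of $S$. They do not restrict other intervals, or dense matrices with fast factorisations. They also use the fact that the classes include regressions with one covariate. It remains open whether the plane sketch is calibrated when $p$ is proportional to $k$.

## References

Ahfock, D., Astle, W. J. and Richardson, S. (2017). Statistical properties of sketching algorithms. arXiv:1706.03665.

Bikelis, A. (1966). Estimates of the remainder term in the central limit theorem. *Litovsk. Mat. Sb.* 6, 323–346.

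Clarkson, K. L. and Woodruff, D. P. (2013). Low rank approximation and regression in input sparsity time. *Proc. STOC*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

Dereziński, M. (2023). Algorithmic Gaussianization through sketching. arXiv:2206.10291.

Epperly, E. N. and Webber, R. J. (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

Fickus, M., Mixon, D. G. and Tremain, J. C. (2012). Steiner equiangular tight frames. *Linear Algebra Appl.* 436, 1014–1027.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

Kane, D. M. and Nelson, J. (2014). Sparser Johnson–Lindenstrauss transforms. *J. ACM* 61.

Kapralov, M., Potluru, V. K. and Woodruff, D. P. (2016). How to fake multiply by a Gaussian matrix. arXiv:1606.05732.

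Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262, 2272–2288.

Nelson, J. and Nguyễn, H. L. (2013a). OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. *Proc. FOCS*.

Nelson, J. and Nguyễn, H. L. (2013b). Sparsity lower bounds for dimensionality reducing maps. arXiv:1211.0995.

Nelson, J. and Nguyễn, H. L. (2014).	Lower bounds for oblivious subspace embeddings. arXiv:1308.3280.

Sridhar, S., Pilanci, M. and Özgür, A. (2020). Lower bounds and a near-optimal shrinkage estimator for least squares using random projections. arXiv:2006.08160.

Wang, L., Zhang, Z. and Dobriban, E. (2024). Inference in randomized least squares and PCA via normality of quadratic forms. arXiv:2404.00912.

# Supplementary Information

Uniform statements are proved along an arbitrary sequence of datasets and contrasts.

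## A Linearising the $t$ statistic

Let $u$ and $v$ be the unit vectors along $X(X^TX)^{-1}\lambda$ and $y-X\beta_F$. They are orthogonal. Extend them to an orthonormal basis $V=[u,v,\ldots]$ of the column space of $A$, and put

$$\Delta=V^T(S^TS-I_n)V,\qquad\Omega=(I_d+\Delta)^{-1}.$$

The pivot $T$ underlying (1) is the $t$ statistic for $Su$ when $Sv$ is regressed on the other columns of $SV$. The partial correlation formula gives

$$T=\frac{\sqrt{k-p}\;r}{\sqrt{1-r^2}},\qquad r=-\frac{\Omega_{12}}{\sqrt{\Omega_{11}\Omega_{22}}}.\tag{S.1}$$

We set $|T|=\infty$ if $SA$ is rank deficient.

The first lemma uses a graph expansion of the kind in Nelson and Nguyễn (2013a). Related bounds for sums indexed by graphs appear in Mingo and Speicher (2012).

**Lemma 1.** *Let $S$ have independent, identically distributed columns $\rho c$. Suppose that $c$ is a symmetrically distributed unit vector with $E(cc^T)=I_k/k$ and $E(\xi^4)\le\kappa$, and that $\rho^2\sim\chi_k^2/k$ independently of $c$. Let $d\le k$. Let $F$ be an entry of $\Delta^j$, or the square of such an entry. Then*

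$$|E(F)-E_G(F)|\le C_{j,\kappa}\,d/k^2,$$

*where $E_G$ denotes expectation under the Gaussian sketch.*

*Proof.* The Gaussian sketch is the case where $c$ is uniform on the sphere, and then $E(\xi^4)\le3$. Write $\Xi=S^TS-I_n$ and $\Pi=VV^T$, so that $\Delta^j=V^T\Xi\Pi\Xi\cdots\Pi\Xi V$.

Expand $F$ in matrix entries, and group terms by the partition recording which indices in $\{1,\ldots,n\}$ coincide. The number of partitions is bounded in terms of $j$. Fix one, and regard its $w$ blocks as vertices.

The factors of $\Xi$ form a multigraph $\Gamma$, with $g$ components. The factors of $\Pi$ form a second multigraph $\Gamma'$ on the same vertices. Each factor of $V$ is attached to $\Gamma'$ as a half-edge, called a leg. Counting legs, each vertex has the same degree in both graphs.

The partition contributes $\mu D$. Here $\mu$ is the expected product of the entries of $\Xi$, and $D$ sums the deterministic factors over distinct labels for the vertices. By symmetry, $\mu=0$ unless all degrees are even, which we now assume.

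*The random factor.* The coefficient $\mu$ is a bounded moment of the lengths $\rho$, common to the two sketches, multiplied by

$$\mu_0=E\prod_{\{a,b\}\in\Gamma}c_a^Tc_b.$$

Loops can be deleted from this product, since $\|c\|=1$. A vertex of degree two can be integrated out, since $E_c(c_a^Tcc^Tc_b)=c_a^Tc_b/k$. Neither operation changes the number of components. Repeating them leaves isolated vertices and a loopless core in which all degrees are even and at least four.

If the core is empty, then $\mu_0=k^{-(w-g)}$ for both sketches, and the partition contributes no difference.

Otherwise $w-g\ge1$, and at most $g-1$ isolated vertices remain. The core is a contraction of tensors $E(c^{\otimes h})$ with even $h\ge4$, and no tensor is contracted with itself. By repeated Cauchy–Schwarz, its absolute value is at most the product of their Frobenius norms. These satisfy

$$\|E(c^{\otimes h})\|_F^2=E(c^Tc')^h\le E(c^Tc')^4=O(k^{-2}).$$

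Thus every vertex other than the remaining isolated ones contributes $O(1/k)$. For both sketches,

$$\mu=O(k^{-(w-g+1)}).\tag{S.2}$$

*The deterministic factor.* Let $g_0$ count the components of $\Gamma'$ without legs. First drop the requirement that labels be distinct. Since degrees are even, $\Gamma'$ decomposes into one Euler tour for each legless component, together with trails joining pairs of legs.

Give each passage through a vertex its own summation index. Equality of two indices can be imposed using $1\{i=i'\}=E(\epsilon_i\epsilon_{i'})$, with a fresh vector of fair signs for each equality. The sum becomes an average of products of expressions

$$\mathrm{tr}(D_1\Pi D_2\Pi\cdots D_h\Pi)\quad\text{and}\quad(V^TD_1\Pi\cdots\Pi D_hV)_{ab},$$

where the $D_i$ are diagonal sign matrices. Expressions of the first kind are at most $d$ in absolute value, and those of the second kind are at most $1$. The unrestricted sum is therefore bounded by $d^{g_0}$.

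By Möbius inversion, $D$ is a linear combination of unrestricted sums for coarser partitions, with bounded coefficients. Merging vertices preserves even degrees and cannot increase $g_0$. Hence $D=O(d^{g_0})$.

*Counting components.* Form a bipartite graph whose nodes are the components of $\Gamma$ and of $\Gamma'$. Each of the $w$ vertices supplies an edge between the two components containing it. Merge all the nodes that carry legs.

Every index is linked to a leg along the original matrix product, so the resulting graph is connected. It has $g+g_0+1$ nodes, and hence $g_0\le w-g$. By (S.2), a partition with nonempty core contributes $O\{k^{-1}(d/k)^{w-g}\}=O(d/k^2)$. ∎

**Lemma 2.** *We have $T=\sqrt k\,\Delta_{12}+o_P(1)$ in each of the following cases:*

*(a) $S$ is a stacked sketch and $d=o(\sqrt k)$;*

*(b) $S$ is as in Lemma 1 with $\kappa$ bounded, and $d=O(k^{1-\eta})$ for fixed $\eta>0$.*

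*Proof.* For a fixed integer $J\ge1$,

$$\Omega=\sum_{j=0}^{2J-1}(-\Delta)^j+\Delta^J\Omega\Delta^J.\tag{S.3}$$

When $\|\Delta\|\le1/2$, the $(1,2)$ entry of the remainder has absolute value at most $(\Delta^{2J})_{11}+(\Delta^{2J})_{22}$.

In case (a), $\Xi$ has zero diagonal, and its entries above the diagonal are uncorrelated with variance $1/k$. Hence $E(\Delta_{ab}^2)\le2/k$, and $\|\Delta\|_F\to0$ in probability. With $J=1$, the remainder entry is $O_P(d/k)=o_P(k^{-1/2})$.

In case (b), we use the standard bound $E_G\|\Delta\|^h\le C_h(d/k)^{h/2}$ for $d\le k$ (Davidson and Szarek, 2001). Orthogonal invariance gives

$$E_G\{(\Delta^j)_{12}^2\}\le\frac{E_G\,\mathrm{tr}(\Delta^{2j})}{d(d-1)}=O(d/k^2)\qquad(j\ge2).$$

By Lemma 1, $(\Delta^j)_{12}=o_P(k^{-1/2})$ under $S$ for each fixed $j\ge2$.

Choose $J\ge2/\eta$. Lemma 1 also gives $E(\Delta^{2J})_{aa}=O(d/k^2)$ uniformly in $a$. Summing over $a$ shows that $\|\Delta\|\to0$ in probability. The remainder entry in (S.3) is then $O_P(d/k^2)$.

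In both cases $E(\Delta_{12}^2)=O(1/k)$ and $\Omega_{12}=-\Delta_{12}+o_P(k^{-1/2})$. Also $\Omega_{11}$ and $\Omega_{22}$ tend to one in probability. The result follows from (S.1). ∎

Put $M=uv^T+vu^T$, so that $\|M\|_F^2=2$. Then

$$\sqrt k\,\Delta_{12}=\tfrac12\sqrt k\,\mathrm{tr}(M\Xi),\qquad\sum_{j<i}M_{ij}^2=1-2\sum_iu_i^2v_i^2.\tag{S.4}$$

## B Replacing inner products by independent variables

In each construction of Section 3, the conditional law of $\xi(c,c')$ given $c$ does not depend on $c$. This follows from the fair signs and from translation invariance of the row choices.

Let $\phi$ be the characteristic function of $\xi$, which is real. Let $K_t$ be the integral operator with kernel $e^{\mathrm it\xi(c,c')}-\phi(t)$, acting on square integrable functions of $c$. The condition below is related to Hall's (1984) condition for degenerate $U$-statistics, but permits non-normal limits.

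**Lemma 3.** *Suppose that $\|K_t\|_{\rm op}\le\varepsilon|t|$ for all real $t$, and that $\sum_{j<i}M_{ij}^2\le1$. Let*

$$W=\sum_{j<i}M_{ij}\,\xi(c_i,c_j),\qquad W^*=\sum_{j<i}M_{ij}\,\xi_{ij},$$

*where the $\xi_{ij}$ are independent copies of $\xi$. Then $|Ee^{\mathrm itW}-Ee^{\mathrm itW^*}|\le\varepsilon t^2$. One may always take $\varepsilon=s/\sqrt k$.*

*Proof.* Fix $i$, write $t_j=tM_{ij}$, and define

$$\Phi_i=E\Big\{\prod_{j<i}e^{\mathrm it_j\xi(c_i,c_j)}\,\Big|\,c_1,\ldots,c_{i-1}\Big\}.$$

Conditioning on $c_i$ instead shows that $E(\Phi_i)=\prod_{j<i}\phi(t_j)$. Introducing two independent copies $c,c'$ of $c_i$ gives

$$E|\Phi_i|^2=E\prod_{j<i}\{\phi(t_j)^2+H_j(c,c')\},$$

where $H_j$ is the kernel of $K_{t_j}K_{t_j}^*$. Each factor has modulus at most one. Moreover $E(H_j)=0$, and

$$\|H_j\|_2\le\|K_{t_j}\|_{\rm op}\|K_{t_j}\|_{\rm HS}\le\varepsilon t_j^2.$$

Expand the product to first order in the $H_j$. The linear terms have mean zero. Telescoping twice bounds the remainder by $\sum_{j<j'}|H_jH_{j'}|$. Therefore

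$$E|\Phi_i-E\Phi_i|\le\{E|\Phi_i|^2-|E\Phi_i|^2\}^{1/2}\le\varepsilon t^2\sum_{j<i}M_{ij}^2.$$

Now integrate out $c_n,c_{n-1},\ldots$ in $Ee^{\mathrm itW}$, replacing $\Phi_i$ by its mean at each step. The errors total at most $\varepsilon t^2$.

For the last claim, $K_t$ is the compression of the kernel $e^{\mathrm it\xi}-1$ to functions of mean zero. By Schur's test and (2), its norm is at most $|t|E|\xi|\le|t|s/\sqrt k$. ∎

Both $W$ and $W^*$ have mean zero and variance at most one. When $\varepsilon\to0$, they therefore have the same limits in distribution along subsequences.

## C Proof of Theorem 1 (central limit theorem for the plane sketch)

*Size and sparsity.* We have $z_1\ge1/(q+1)$, so $Rz_1\to\infty$. By the prime number theorem, $q_j/(Rz_j)\to1$ uniformly in $j$. Monotonicity of the quantile function gives, for each fixed $h>0$,

$$\frac1{q+1}\sum_{j=1}^qz_j^h\le E|Z|^h,$$

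with equality in the limit. Hence $k'\le q(q+1)R^2\le k$ and $k'/k\to1$. The sparsity is

$$\sum_j(q_j+1)\le R(q+1)E|Z|=\sqrt{2k/\pi}.$$

From now on we identify $k'$ with $k$. A collision in layer $(j,t)$ has size $x_j=qq_j/\sqrt k$, and $x_j/z_j\to1$ uniformly. In particular $x_{\max}=\max_jx_j=O(\sqrt{\log q})$.

*The law of $\xi$.* Consider two columns, and mark the variables of the second with primes. If $B_0\ne B_0'$, exactly one $j$ satisfies $A_0+jB_0=A_0'+jB_0'$, and this $j$ is uniformly distributed. If also $(A_j,B_j)\ne(A_j',B_j')$, exactly one layer $(j,t)$ has a collision.

Outside an event of vanishing probability, $\xi$ is therefore $\pm x_j$ with uniform $j$ and a fair sign. Thus $\xi\to N(0,1)$ in distribution.

*The fourth moment.* Call the part of $c$ lying in the layers $(j,\cdot)$ its $j$th segment. The segments are pairwise independent, because the variables $A_0+jB_0$ are. Let $N_j$ count the collisions in segment $j$.

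Given $A_0+jB_0=A_0'+jB_0'$, the count $N_j$ equals $q_j+1$ with probability $q_j^{-2}$, and equals $1$ otherwise. Hence $E(N_j)\le2/q$ and $E(N_j^2)\le4/q$. Averaging over signs and using $\sum_jx_j^2E(N_j)=1$, we obtain

$$E(\xi^4)\le3E\Big(\sum_jx_j^2N_j\Big)^2\le3\Big(1+\frac4q\sum_jx_j^4\Big)=O(1).\tag{S.5}$$

*The operator bound.* Let $\xi^{(j)}$ be the contribution of segment $j$ to $\xi$, and write

$$e^{\mathrm it\xi}-1=\sum_j(e^{\mathrm it\xi^{(j)}}-1)+\mathcal R.$$

By Schur's test, the $j$th kernel has norm at most $2|t|x_j/q$. After compression to functions of mean zero, it acts only on the mean zero functions of segment $j$. These subspaces are mutually orthogonal, by pairwise independence. The compressed sum therefore has norm at most $2|t|x_{\max}/q$.

The remainder $\mathcal R$ vanishes unless $(A_0,B_0)=(A_0',B_0')$, which has probability $q^{-2}$. It is bounded by $2|t|\sum_jx_jN_j$, and on this event each $N_j$ has conditional mean at most two. Schur's test bounds its norm by $4|t|x_{\max}/q$. Lemma 3 thus applies with $\varepsilon=6x_{\max}/q\to0$.

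*Conclusion.* The statistic in the theorem equals

$$\sum_{j<i}M_{ij}\rho_i\rho_j\,\xi(c_i,c_j)+\sum_i\frac{M_{ii}}{\sqrt2}\sqrt{k/2}\,(\rho_i^2-1).$$

Deleting the factors $\rho_i\rho_j$ changes the first sum by $o(1)$ in $L^2$, since the terms of the difference are uncorrelated. The two sums are then independent, and Lemma 3 replaces the first by $W^*$.

Both $\xi$ and $\sqrt{k/2}\,(\rho^2-1)$ have mean zero and variance one, and converge to $N(0,1)$. Each can therefore be coupled to a standard normal variable with $L^2$ error $o(1)$. Couple the terms independently. The squared coefficients sum to $\|M\|_F^2/2=1$, so the whole sum is within $o(1)$ in $L^2$ of a standard normal variable. ∎

## D Datasets for the lower bounds

Now let $S$ be an arbitrary $s$-sparse sketch. If $S=0$, replace it by a matrix with a single nonzero entry, which also always misses. Rescaling $S$ does not affect (1), so we may assume that $\|S\|_F^2=n$. Put

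$$\Sigma=SS^T/n,\qquad\tau=k\|\Sigma\|_F^2=1+k\|\Sigma-I_k/k\|_F^2.$$

Let $f_a$ be the fraction of nonzero entries in row $a$. Then $\sum_af_a\le s$.

An orthonormal pair $(u,v)$ defines the dataset $X=u$, $y=v$. For this dataset, $r$ in (S.1) is the cosine of the angle between $Su$ and $Sv$. For fixed $\alpha$ and large $k$, the interval misses whenever $\sqrt k\,|r|>2z$. Uniform coverage statements also apply to random datasets independent of $S$, by averaging.

Let $g,g'$ be independent $N(0,I_n/n)$ vectors. A *block vector* of size $m=O(\sqrt k)$ has entries $\pm m^{-1/2}$, with fair signs, on $m$ uniformly chosen rows, and is zero elsewhere. We use three random datasets.

- The *diffuse* dataset is the Gram–Schmidt orthonormalisation of $(g,g')$.
- The *mixed* dataset is $((u+v)/\sqrt2,(u-v)/\sqrt2)$. Here $u$ is a block vector and $v$ is the unit vector along $g-(g^Tu)u$.
- The *block* dataset is a pair of block vectors with disjoint supports.

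Their largest leverage scores are $O_P(n^{-1}\log n)$, $1/m+O_P(n^{-1}\log n)$ and $1/m$ respectively.

**Lemma 4.** *Suppose that the class contains the diffuse and mixed datasets with probability tending to one. Let $u$ be the block vector, fix $\alpha$, and put $C_1=10^5$. Then:*

*(i) $P(\tau>C_1z^2)\le60\,\omega(\alpha)+o(1)$;*

*(ii) $P(\tau\le K,\ |\|Su\|^2-1|>\varepsilon)\le\omega(\alpha)+o(1)$ for all fixed $K,\varepsilon>0$;*

*(iii) if the sketches are calibrated, then $\tau\to1$ and $\|Su\|\to1$ in probability.*

*Proof.* Given $S$, the vectors $\zeta=Sg$ and $\zeta'=Sg'$ are independent $N(0,\Sigma)$. Put $Q=\sqrt k\,\zeta^T\zeta'$. Conditionally on $S$,

$$E\|\zeta\|^2=1,\qquad\mathrm{var}\|\zeta\|^2=2\tau/k,\qquad E(Q^2)=\tau,\qquad E(Q^4)\le9\tau^2.$$

(i) The sketch of the diffuse dataset is $(\zeta,\zeta')+O_P(n^{-1/2})$. Its inner product, multiplied by $\sqrt k$, is $Q+o_P(1)$ because $n/k\to\infty$.

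The Paley–Zygmund inequality gives $P(Q^2\ge\tau/2\mid S)\ge1/36$. Markov's inequality gives $P(\|\zeta\|\|\zeta'\|>100\mid S)\le1/100$. So on $\{\tau>C_1z^2\}$, with conditional probability at least $1/60$, we have both $|Q|>220z$ and $\|\zeta\|\|\zeta'\|\le100$. This forces a miss, outside an event of probability $o(1)$.

(ii) For the mixed dataset, $E(\|Su\|^2\mid S)=1$ and $Sv=\zeta+O_P(n^{-1/2})$. Hence $\|Sv\|=1+o_P(1)$ on $\{\tau\le K\}$. When the sketched dataset has full rank,

$$|r|=\frac{|\|Su\|^2-\|Sv\|^2|}{\|Su+Sv\|\,\|Su-Sv\|}\ge\frac{|\|Su\|^2-\|Sv\|^2|}{\|Su\|^2+\|Sv\|^2}.$$

The event in (ii) therefore forces a miss, outside an event of probability $o(1)$.

(iii) Letting $\alpha\to0$ in (i) shows that $\tau$ is tight. Letting $\alpha\to0$ in (ii) then gives $\|Su\|\to1$. Tightness also gives $\|\zeta\|,\|\zeta'\|\to1$. Calibration on the diffuse dataset now implies $|Q|\to|Z|$ in distribution.

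Let $\tau'=\min(\tau,2)$. Applying $\min(x,K)\ge x-x^2/K$ to $x=Q^2\tau'/\tau$ yields

$$E\min(Q^2,K)\ge E(\tau')-36/K.$$

Let $k\to\infty$ and then $K\to\infty$, to obtain $\limsup E(\tau')\le1$. Since $\tau\ge1$, it follows that $\tau\to1$ in probability. ∎

For the block dataset write $W=\sqrt k\,(Su)^TSv$. Since $m^2/n\to0$, we may sample its $2m$ row indices with replacement, changing probabilities by $o(1)$. We do this in all calculations below. Then

$$W=\frac{\sqrt k}m\sum_{i,j=1}^m\epsilon_i\epsilon_j'\,c_i^Tc_j'.\tag{S.6}$$

Given $S$, the $c_i$ and $c_j'$ are independent uniformly chosen columns of $S$, and the signs are independent and fair.

For a set $H$ of rows determined by $S$, let $W_H$ be the contribution of those rows to $W$. Then

$$E(W_H^2\mid S)=k\|\Sigma_{HH}\|_F^2\le2|H|/k+2(\tau-1).\tag{S.7}$$

## E Proof of Theorem 2 (unrestricted leverage)

*Sufficiency.* By (S.5), Lemma 2(b) applies to the plane sketch. Together with (S.4) and Theorem 1, it gives $T\to N(0,1)$ along every sequence of datasets and contrasts. This is calibration.

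Given $s$ with $\liminf s/\sqrt k\ge\sqrt{2/\pi}$, build the plane sketch for $\min(k,\lfloor\pi s^2/2\rfloor)$ rows and pad it with zero rows. It is $s$-sparse, and the proportion of rows used tends to one.

*Necessity.* Take the block dataset with $m=1$. Calibration and Lemma 4(iii) give $|W|\to|Z|$ in distribution.

Fix $\varepsilon>0$ and let $H=\{a:\Sigma_{aa}>(1+\varepsilon)/k\}$. The definition of $\tau$ gives $|H|/k\le(\tau-1)/\varepsilon^2$. By (S.7), $W_H\to0$ in probability.

For the other rows, Cauchy–Schwarz gives

$$E(|W-W_H|\mid S)\le\sqrt k\sum_{a\notin H}\Big(\frac1n\sum_i|S_{ai}|\Big)^2\le\sqrt k\sum_{a\notin H}f_a\Sigma_{aa}\le(1+\varepsilon)\frac s{\sqrt k}.$$

Since $|W-W_H|\to|Z|$ in distribution, Fatou's lemma yields

$$\sqrt{2/\pi}=E|Z|\le(1+\varepsilon)\liminf s/\sqrt k.$$

Let $\varepsilon\to0$. ∎

## F Proof of Theorem 3 (vanishing leverage)

*Sufficiency.* Use $s'=\min(s,\lceil\sqrt{\ell k}\rceil)$ equal independent layers. Then $s'=o(\sqrt k)$ and $s'/(\ell\sqrt k)\to\infty$. By Lemmas 2(a) and 3, it suffices to consider $W^*$ with $M=uv^T+vu^T$.

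Split each $\xi_{ij}$ into its independent layers. Since $u_i^2+v_i^2\le\ell$, we have $|M_{ij}|\le\ell$. Each term is thus bounded by $\ell\sqrt k/s'\to0$. By (S.4), the total variance lies between $1-2\ell$ and $1$. Lindeberg's theorem gives $W^*\to N(0,1)$.

*Necessity.* Suppose that the sketches are calibrated and that $s=O(\ell\sqrt k)$ along a subsequence. Take $m=\lceil2/\ell\rceil$. Then $m\to\infty$ and $ms=O(\sqrt k)$. Also $n^{-1}\log n=o(k^{-1/2})=o(\ell)$, so all three datasets belong to the class with probability tending to one. Lemma 4 gives $\tau\to1$ and $|W|\to|Z|$.

Write $W=\sum_{j=1}^mY_j$, where $Y_j=\sqrt{k/m}\,\epsilon_j'(Su)^Tc_j'$. Given $(S,u)$, these terms are independent, identically distributed and symmetric.

We claim that $\max_j|Y_j|\to0$ in probability. Otherwise there are $\varepsilon,\delta>0$ such that, along a further subsequence,

$$P\{\,m\,P(|Y_1|>\varepsilon\mid S,u)\ge\delta\,\}\ge\delta.$$

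For fixed $N$, Poisson approximation shows that at least $N$ terms exceed $\varepsilon$ in magnitude with probability at least $\delta e^{-\delta}\delta^N/N!-o(1)$. Given the magnitudes, the first $N$ such terms are positive and the other terms have nonnegative sum with probability at least $2^{-N-1}$. Hence

$$P(|Z|\ge N\varepsilon)\ge2^{-N-1}\delta^{N+1}e^{-\delta}/N!.$$

This is false for large $N$, which proves the claim.

Let $H=\{a:f_a>8s/k\}$, so that $|H|\le k/8$. Call $j$ *linked* if $c_j'$ and some $c_i$ are both nonzero in a row outside $H$. The expected number of linked indices is at most

$$m^2E\sum_{a\notin H}f_a^2\le8m^2s^2/k=O(1).$$

By the claim, the linked terms sum to $o_P(1)$.

Each unlinked term equals its contribution from $H$, and being linked does not depend on the signs. By (S.7), the sum of the unlinked terms has second moment, given $S$, at most $1/4+2(\tau-1)$. It follows that $\limsup E\min(W^2,K)\le1/4$ for every $K$. This contradicts $|W|\to|Z|$. ∎

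## G Proof of Theorem 4 (conservative intervals)

### G.1 Lower bound

Write $\omega=\omega(\alpha)$. By taking $c_*$ small, we need only consider those $k$ for which $\omega\le1/200$.

Call a column *regular* if its squared length lies in $[1/2,2]$. Call $S$ *good* if $\tau\le C_1z^2$ and at least three quarters of its columns are regular. Lemma 4 with $m=1$ and Markov's inequality give

$$P(S\text{ is good})\ge1-64\omega-o(1)\ge1/2.$$

*Variance carried by rare collisions.* Fix a good $S$. Let $\bar c,\bar c'$ be independent uniformly chosen columns, each replaced by zero if it is not regular. Put $\bar\Sigma=E(\bar c\bar c^T)$. Then $\bar\Sigma\preceq\Sigma$ and $\mathrm{tr}\,\bar\Sigma\ge3/8$.

Let $B=64C_1sz^2$, let $H=\{a:f_a>B/k\}$, and let $G$ be the complement of $H$. Since $|H|\le sk/B$,

$$\mathrm{tr}\,\bar\Sigma_{HH}\le\sqrt{|H|}\,\|\Sigma\|_F\le1/8.$$

Thus $\mathrm{tr}\,\bar\Sigma_{GG}\ge1/4$. Put $\gamma=\bar c^T\bar c'$, and let $\gamma_G$ be the contribution of the rows in $G$. Then

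$$E(\gamma\gamma_G)=\sum_a\sum_{b\in G}\bar\Sigma_{ab}^2\ge\|\bar\Sigma_{GG}\|_F^2=E(\gamma_G^2)\ge\frac1{16k}.$$

By Cauchy–Schwarz, $E(\gamma^21\{\gamma_G\ne0\})\ge1/(16k)$. On the other hand, sparsity gives

$$P(\gamma_G\ne0\mid\bar c)\le sB/k.\tag{S.8}$$

Values $|\gamma|\le x_0=(32sB)^{-1/2}$ therefore contribute at most $1/(32k)$ to this expectation. Also $|\gamma|\le2$.

*Choosing a collision size.* Let $x$ range over $1,1/2,1/4,\ldots$, stopping at the first value not exceeding $x_0$. There are $J=O\{\log(2sz)\}$ such values. Put

$$\theta_x=P(\gamma_G\ne0,\ |\gamma|>x\mid S).$$

The preceding bounds give $\sum_x4x^2\theta_x\ge1/(32k)$. Hence $\sum_x\min(1,kx^2\theta_x)\ge1/128$ for every good $S$. Averaging over $S$ shows that some nonrandom $x$ satisfies

$$E\big[1\{S\text{ good}\}\min(1,kx^2\theta_x)\big]\ge\frac1{256J}.\tag{S.9}$$

*The dataset.* Take the block dataset with $m=\lfloor x\sqrt k/(4z)\rfloor$. Let $N$ count the pairs $(c_i,c_j')$ in (S.6) for which the event defining $\theta_x$ occurs.

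Given a good $S$, the mean of $N$ is $\mu=m^2\theta_x$. By (S.8) and symmetry between the two columns,

$$E(N^2\mid S)\le\mu+\mu^2+2\mu\,msB/k\le2\mu+\mu^2$$

for large $k$. Consequently

$$P(N\ge1\mid S)\ge\frac{\min(1,\mu)}3\ge\frac{\min(1,kx^2\theta_x)}{96z^2}.$$

Suppose that $(i,j)$ is such a pair, and fix all signs except $\epsilon_i$ and $\epsilon_j'$. The average of $\epsilon_i\epsilon_j'W$ over their four values is $\sqrt k\,c_i^Tc_j'/m$. So at least one of the four values gives $|W|>\sqrt k\,x/m\ge4z$. With (S.9), this shows that

$$P(S\text{ good},\ |W|>4z)\ge\frac1{4\cdot96\cdot256\,z^2J}.$$

If in addition $\|Su\|^2\le2$ and $\|Sv\|^2\le2$, then $\sqrt k\,|r|>2z$ and the interval misses. Applying Lemma 4(ii) to both $u$ and $v$, the probability on the left is at most $3\omega+o(1)$. This proves (i).

### G.2 Upper bound

Consider the multiscale sketch, with $L$ fixed or, more generally, with $2^L\le k^{1/4}$. By Lemmas 2(a) and 3, it suffices to bound the tails of $W^*$.

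Split each $\xi_{ij}$ into its independent layers. Each resulting term of $W^*$ takes values $0$ and $\pm a$, and we call $a$ its size. For a given pair $(i,j)$, the terms of one scale have a common size and total variance $M_{ij}^2/L$. The sizes for successive scales differ by a factor of two.

Fix $x>0$. A term of size $a>0$ is nonzero with probability equal to its variance divided by $a^2$. Summing a geometric series, some term of size above $x$ is nonzero with probability at most $4/(3Lx^2)$.

The remaining terms have total variance $\sigma^2\le1$. Their third absolute moments sum to at most $2x/L$.

We use the inequality of Bikelis (1966). For independent centred variables $Y_h$ with total variance $\sigma^2>0$,

$$\Big|P\Big(\sum_hY_h\le x\Big)-P(\sigma Z\le x)\Big|\le\frac{C\sum_hE|Y_h|^3}{(\sigma+|x|)^3},$$

where $C$ is an absolute constant. Apply it to the remaining terms, the case $\sigma=0$ being trivial. By symmetry,

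$$P(|W^*|>x)\le P(|Z|>x)+\frac{C'}{Lx^2}.\tag{S.10}$$

Since $t_{\rm crit}\to z$, letting $x$ increase to $z$ proves (ii).

### G.3 The threshold

If $s\to\infty$, choose $L\to\infty$ with $2^L\le\min(s+1,k^{1/4})$. By (S.10), the multiscale sketch is conservative.

If $s$ is bounded along a subsequence, apply (i) along that subsequence. Its lower bound exceeds $\alpha$ for large fixed $z$, because $\alpha\le2e^{-z^2/2}$. No sequence of $s$-sparse sketches is then conservative. This proves (iii). ∎
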